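\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\tp}{\intercal}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Shrinkage in Tensor Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank matrix in Gaussian noise is estimated optimally by shrinking its singular values according to an explicit rule. For tensors of order three or more, no counterpart of this rule has been known, and the optimality of likelihood methods has been understood only in rank one. In this article, we give an explicit penalty on the singular values of the unfoldings for which penalized least squares, with a vanishing ridge term, asymptotically attains the risk of an oracle who knows the signal up to rotations. This holds for every order, all aspect ratios and every signal of bounded rank, apart from countably many strengths at which the oracle risk jumps. In particular, the estimator reaches the information-theoretic threshold. For matrices it reduces to the known optimal rule. We also show that, already for two correlated spikes, no shrinkage of the maximum likelihood estimator is optimal.
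\end{abstract}

\section{Introduction}

Recovering a low-rank tensor from a noisy copy, known as tensor denoising or tensor PCA \citep{MR14,ZX18}, is a basic model of unsupervised learning. For matrices the problem has a complete solution. One keeps the singular vectors of the data and applies a fixed function to the singular values, and this is asymptotically optimal for all signals of bounded rank simultaneously \citep{SN13,GD17}. For a symmetric tensor of rank one, \citet{JLM20} proved that the maximum likelihood estimator has the optimal threshold and the optimal correlation with the signal. Less is known in higher rank. \citet{ZX18} determined the minimax rate up to constants, and \citet{GH17} proposed shrinking the singular values of the unfoldings. \citet{LCC24} analyzed spectral methods at much larger signal strengths, and \citet{QD25} studied critical points of the likelihood for correlated spikes. The limiting Bayes risk is available through formulas for the mutual information \citep{LMLKZ17,CMX22}. To our knowledge, two questions have remained open. Does maximum likelihood still find the optimal directions beyond rank one? If it does not, is there an explicit criterion whose minimizer plays the role of optimal shrinkage?

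We answer these questions in three steps. First, we introduce a penalty that depends only on the noise level and the aspect ratios, and show that the maximal penalized log-likelihood has the same limit as the log-likelihood ratio of the oracle. Second, we deduce that the penalized estimator attains the oracle risk. We need no orthogonality, incoherence or lower bound on the signal strength. The rank may be overspecified, and the minimum of the criterion does not have to be attained. Third, we prove that maximum likelihood selects suboptimal subspaces for two correlated spikes, so that shrinking after fitting cannot work. The results are statistical. We do not claim that the estimator can be computed in polynomial time when the order is at least three.

Section \ref{sec:pre} sets up the model and recalls the oracle risk. Section \ref{sec:theory} presents the estimator, its optimality and the comparison with maximum likelihood. Section \ref{sec:num} evaluates the formulas in a simple case. All proofs are collected in Section \ref{supp}.

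\section{Preliminary}\label{sec:pre}

\subsection{Tensor basics and low-rank sets}

Fix an order $D\ge2$. We write $\ip{\cdot}{\cdot}$ for the entrywise inner product, $\|\cdot\|$ for the Frobenius norm and $\circ$ for the outer product. For $T\in\R^{p_1\times\cdots\times p_D}$, the norm $\|T\|_\op$ is the maximum of $\ip{T}{u_1\circ\cdots\circ u_D}$ over unit vectors. The unfolding $T_{(d)}$ is the matrix whose rows are indexed by the $d$-th mode, and $\sigma_{d,k}(T)$ is its $k$-th singular value. For a tuple of matrices $M=(M_1,\dots,M_D)$, the tensor $M\cdot C$ is obtained from $C$ by applying $M_d$ in mode $d$ for every $d$. A \emph{frame} is a tuple of matrices with orthonormal columns.

Let $\M_R$ be the set of tensors whose unfoldings all have rank at most $R$. It is closed, and consists of the tensors $U\cdot C$ with $U$ a frame and $C\in\R^{R\times\cdots\times R}$. We call $C$ the core. The tensors of CP rank at most $R$, that is, the sums of $R$ outer products, form a subset of $\M_R$. This subset is in general not closed, so that optimization over it may have no solution \citep{dSL08}. For this reason we allow approximate minimizers.

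\subsection{Tensor denoising}

We observe
\begin{equation}\label{eq:model}
Y=A+N^{-1/2}Z,\qquad A=V\cdot S,
\end{equation}
where $Z\in\R^{p_1\times\cdots\times p_D}$ has independent standard normal entries, $V$ is an unknown frame and $S\in\R^{r\times\cdots\times r}$ is an unknown core. The core is fixed, while $N\to\infty$ and $p_d/N\to\alpha_d\in(0,\infty)$. The risk of an estimator $\hat A$ is $\E\|\hat A-A\|^2$.

Our benchmark is an oracle who knows $S$. The \emph{oracle risk} is the Bayes risk when $V_1,\dots,V_D$ are independent and uniformly distributed. It bounds from below the worst-case risk over $V$ of every estimator, and the risk at each $V$ of every rotation-equivariant estimator. To describe its limit, put $\xi_S(Q)=\ip{S}{Q\cdot S}$ for a tuple $Q$ of $r\times r$ matrices, and define for $t\ge0$
\begin{equation}\label{eq:f}
\Psi_t(Q)=\frac t2\,\xi_S(Q)+\frac12\sum_{d=1}^D\alpha_d\{\tr Q_d+\log\det(I-Q_d)\},
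\qquad f(t)=\max_Q\Psi_t(Q).
\end{equation}
The maximum is over symmetric matrices with $0\preceq Q_d\prec I$. The function $f$ is convex and $f(0)=0$. Every maximizer $Q$ of $\Psi_t$ satisfies
\begin{equation}\label{eq:subgrad}
2f'_-(t)\le\xi_S(Q)\le2f'_+(t),
\end{equation}
where $f'_\pm$ are the one-sided derivatives. We call $S$ \emph{regular} if $f$ is differentiable at $1$, and then set
\[
\rho(S)=\|S\|^2-2f'(1).
\]
For any $S$, the core $\lambda S$ is regular for all but countably many $\lambda>0$.

\begin{proposition}\label{prop:oracle}
The oracle risk is at least $\|S\|^2-2f'_+(1)-o(1)$. If $S$ is regular, it converges to $\rho(S)$.
\end{proposition}

Proposition \ref{prop:oracle} is a version of the formula of \citet{CMX22}, and we do not claim it as new. We prove it in Section \ref{pf:bayes}, because we need some additional information about the posterior distribution.

\section{Estimator, theory and comparison}\label{sec:theory}

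\subsection{Form of the penalty}

For $\alpha>0$ and $\sigma\ge0$, let
\[
\omega_\alpha(\sigma)=\int_0^\sigma\frac{\sqrt{x^2+4\alpha}-x}{2}\,dx
=\frac{\sigma(\sqrt{\sigma^2+4\alpha}-\sigma)}4+\alpha\operatorname{arsinh}\frac{\sigma}{2\sqrt\alpha}.
\]
This function is concave. It is close to $\sqrt\alpha\,\sigma$ near zero and grows like $\alpha\log\sigma$ at infinity. Our penalty and criterion are
\begin{equation}\label{eq:crit}
g(T)=\sum_{d=1}^D\sum_k\omega_{\alpha_d}\{\sigma_{d,k}(T)\},\qquad
J_\varepsilon(T)=\frac12\|Y-T\|^2+g(T)+\frac\varepsilon2\|T\|^2 .
\end{equation}
Given a feasible set $\mathcal T$, we denote by $\hat A_\varepsilon$ any measurable choice of an element of $\mathcal T$ with
$J_\varepsilon(\hat A_\varepsilon)\le\inf_{\mathcal T}J_\varepsilon+\eta_N$, where $\eta_N\to0$ is deterministic.

\begin{example}
Let $D=2$, $\varepsilon=0$ and $\mathcal T=\M_R$. By von Neumann's trace inequality, the minimizer keeps the $R$ leading pairs of singular vectors of $Y$. A singular value $y\le\sqrt{\alpha_1}+\sqrt{\alpha_2}$ is replaced by zero. A larger one is replaced by the solution of $\sqrt{\sigma^2+4\alpha_1}+\sqrt{\sigma^2+4\alpha_2}=2y$, namely
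\[
\sigma=y^{-1}\sqrt{(y^2-\alpha_1-\alpha_2)^2-4\alpha_1\alpha_2}.
\]
This is the optimal rule of \citet{SN13} and \citet{GD17}.
\end{example}

We require only the following of the feasible set. Let $\mathcal O=\{M\cdot S:M_d\in\R^{p_d\times r}\}$.

\begin{assumption}\label{as:T}
For some fixed $R$, we have $\mathcal T\subset\M_R$, and the closure of $\mathcal T$ contains $\mathcal O$.
\end{assumption}

\begin{example}
Assumption \ref{as:T} holds for $\mathcal T=\M_R$ whenever $A\in\M_R$. It holds for the set of tensors of CP rank at most $R$ whenever $S$ is a limit of such tensors. For instance,
$S=e_2\circ e_1\circ e_1+e_1\circ e_2\circ e_1+e_1\circ e_1\circ e_2$
has CP rank three and no best approximation of CP rank two, being a limit of tensors of that rank \citep{dSL08}. It may still be fitted with CP rank two.
\end{example}

\subsection{Characterization of the penalized likelihood}

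The penalized log-likelihood, divided by $N$, and its maximum are
\[
L_Y(T)=\ip YT-\tfrac12\|T\|^2-g(T),\qquad \Lambda(Y)=\max_{T\in\M_R}L_Y(T)\ge0 .
\]
Our first result says that $g$ is large enough to pay for every fit to pure noise, even on exponentially rare events.

\begin{thm}\label{thm:null}
For every fixed $R$ and $\theta\in(0,1)$,
\[
N^{-1}\log\E\exp\{\theta N\Lambda(N^{-1/2}Z)\}\to0 .
\]
\end{thm}

Theorem \ref{thm:null} is proved in Section \ref{pf:null}. It is an asymptotic Kraft inequality in the spirit of \citet{BC91}. The proof is a Gaussian comparison modeled on the bound of \citet{Gue03}; see \citet{Mou23} for a related contraction principle. In rank above one, the covariances to be compared are not ordered at all pairs of frames. They are ordered when the overlap matrices of the two frames are symmetric and positive semidefinite, and this turns out to be enough.

The next result says that $g$ is also small enough to lose nothing on any signal.

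\begin{thm}\label{thm:value}
Suppose $A\in\M_R$ and $t>0$, and let $Y_t=\sqrt t\,A+N^{-1/2}Z$. Then $\E\Lambda(Y_t)\to f(t)$.
\end{thm}

The proof is in Section \ref{pf:value}. By Lemma \ref{lem:bayes}, $f(t)$ is also the limit of the normalized expected log-likelihood ratio of the oracle against pure noise.

\subsection{Attaining the oracle risk}

We now state the main result.

\begin{thm}\label{thm:main}
Under Assumption \ref{as:T}, for every $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:main}
\limsup_{N\to\infty}\sup_V\E\|\hat A_\varepsilon-A\|^2\le\|S\|^2-2(1-\varepsilon^2)f'_-\{(1-\varepsilon)^2\}.
\end{equation}
If $S$ is regular, then
\[
\lim_{\varepsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_V\E\|\hat A_\varepsilon-A\|^2=\rho(S).
\]
\end{thm}

The proof is in Section \ref{pf:main}. The estimator uses no knowledge of $S$ other than a bound on its rank. It also has the optimal threshold. Define
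\[
t_c(S)=\inf_{Q:\,\xi_S(Q)>0}\frac{-\sum_d\alpha_d\{\tr Q_d+\log\det(I-Q_d)\}}{\xi_S(Q)},
\]
with $Q$ as in \eqref{eq:f}.

\begin{corollary}\label{cor:thr}
If $t_c(S)>1$, every estimator has worst-case risk over $V$ at least $\|S\|^2-o(1)$, the risk of the zero tensor. If $t_c(S)<(1-\varepsilon)^2$ with $\varepsilon\in(0,1)$, and Assumption \ref{as:T} holds, then the left side of \eqref{eq:main} is strictly smaller than $\|S\|^2$.
\end{corollary}

\subsection{Shrinking after fitting is not enough}

For matrices, one may first compute the best low-rank approximation and then shrink it. This fails for tensors. The maximum likelihood estimator over $\M_2$ is $P'\cdot Y$, where $P'=(P_1',\dots,P'_D)$ consists of orthogonal projections of rank two that maximize $\|P'\cdot Y\|$.

\begin{thm}\label{thm:mle}
Let $D=3$, $p_1=p_2=p_3=N$ and $S=\lambda(a\circ a\circ a+b\circ b\circ b)$, where $a,b\in\R^2$ are unit vectors with $0<\ip ab<1$. There is $\lambda_0$, depending only on $\ip ab$, with the following property. If $\lambda\ge\lambda_0$ and $S$ is regular, then every estimator $\tilde A$ with $P'\cdot\tilde A=\tilde A$, even one that uses $S$, satisfies
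\[
\liminf_{N\to\infty}\E\|\tilde A-A\|^2>\rho(S),
\]
where $V$ is uniformly distributed.
\end{thm}

The proof is in Section \ref{pf:mle}. Thus the optimality of the maximum likelihood direction, found by \citet{JLM20} for one symmetric spike, has no general analogue in rank two. The penalty must move the fitted subspaces as well as shrink the core.

\section{Numerical illustration}\label{sec:num}

The numbers in this section are evaluations of our formulas, not simulations. Let $D=3$ and $\alpha_d=1$, and let $A$ have rank one and norm $\lambda$. By the inequality of arithmetic and geometric means, \eqref{eq:f} has a maximizer with $Q_1=Q_2=Q_3=q$. The threshold is
\[
\lambda_c^2=3\min_{0<q<1}\frac{-q-\log(1-q)}{q^3}\approx4.367 .
\]
Below it, $q=0$ and $\rho=\lambda^2$. Above it, $q=(1+\sqrt{1-4/\lambda^2})/2$ and $\rho=1+q+1/q$.
\begin{center}
\begin{tabular}{c|cccccc}
$\lambda^2$&$4$&just below $\lambda_c^2$&just above $\lambda_c^2$&$5$&$9$&$\infty$\\\hline
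$q$&$0$&$0$&$0.645$&$0.724$&$0.873$&$1$\\
$\rho$&$4$&$4.367$&$3.195$&$3.106$&$3.019$&$3$
\end{tabular}
\end{center}
For $R=1$ and $\varepsilon=0$, the estimator is zero until $\|Y\|_\op$ reaches $\min_\sigma\{\sigma/2+3\omega_1(\sigma)/\sigma\}\approx2.870$, and then its norm jumps to about $1.08$. The cutoff agrees with the limit of $\|Z\|_\op/\sqrt N$ \citep{DM24,BS25}. A fit to pure noise therefore nearly ties with the zero tensor. The ridge term in \eqref{eq:crit} breaks such ties.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

\section{Proof details}\label{supp}

Below, $K$ denotes constants that do not depend on $N$. We record two facts. First, for $q\in[0,1)$,
\begin{equation}\label{eq:param}
\sigma^2=\frac{\alpha q^2}{1-q}\quad\text{implies}\quad\omega_\alpha(\sigma)=\frac\alpha2\{q-\log(1-q)\}.
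\end{equation}
Indeed, $\omega_\alpha'(\sigma)=\sqrt{\alpha(1-q)}$, so both sides have the same derivative in $q$, and both vanish at $q=0$. Second, let
\[
W_R=N^{-1/2}\max\{\ip ZT:T\in\M_R,\ \|T\|\le1\}.
\]
Expanding the core gives $W_R\le R^{D/2}N^{-1/2}\|Z\|_\op$, and a net argument gives $\E\|Z\|_\op\le K\sqrt N$ \citep{TS14}. By Gaussian concentration,
\begin{equation}\label{eq:W}
\P(W_R\ge K+x)\le e^{-Nx^2/2},\qquad x\ge0 .
\end{equation}

\subsection{Proof of Theorem \ref{thm:null}}\label{pf:null}

Let $\mathcal P$ be the set of symmetric $R\times R$ matrices with $0\preceq Q\preceq I$. We first prove a form of Slepian's inequality. It rests on the fact, due to \citet{Pan18}, that the identities of \citet{GG98} force overlap matrices into $\mathcal P$. We include a direct proof. It adapts the perturbation argument and Talagrand's positivity principle as presented by \citet{Pan13}.

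\begin{lemma}\label{lem:slepian}
Let $\mathcal I$ be a finite set with $\log|\mathcal I|\le KN$. To each $i\in\mathcal I$ attach a frame $U(i)$ with $R$ columns in each mode, and write $Q_d(i,j)=U_d(i)^\tp U_d(j)$. Let $X$ and $X'$ be centered Gaussian vectors indexed by $\mathcal I$ such that $\E X_i^2=\E X_i'^2\le K$ and
\[
\E X'_iX'_j-\E X_iX_j\le K\sum_d\dist\{Q_d(i,j),\mathcal P\}\quad\text{for all }i,j.
\]
Then $\E\max_iX_i\le\E\max_iX'_i+o(\sqrt N)$.
\end{lemma}

\begin{proof}
Take $X$ and $X'$ independent. Enumerate the triples $(d,m,w)$ in which $d$ is a mode, $m\ge1$, and $w\in(\R^R)^{\otimes m}$ is the normalized sum of two standard basis vectors, possibly equal. For the $k$-th triple let $\zeta_k(i)$ be the inner product of $U_d(i)^{\otimes m}w$ with a new standard Gaussian vector. This field has unit variance and covariance $c_k\{Q_d(i,j)\}$, where $c_k(Q)=\ip w{Q^{\otimes m}w}$. By polarization, the $c_k$ of a given mode and the constants span all polynomials $\psi$ with $\psi(Q)=\psi(Q^\tp)$.

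Fix $\beta>0$. Let $a_k=2^{-k}N^{3/8}$, and let $x_k$ be independent and uniform on $[1,2]$. For $s\in[0,1]$ put
\[
H(i)=\beta\sqrt N(\sqrt s\,X_i+\sqrt{1-s}\,X'_i)+\sum_ka_kx_k\zeta_k(i),\qquad
\Theta=\log\sum_ie^{H(i)} .
\]
Given $H$, draw $i^1,i^2,\dots$ independently with probabilities proportional to $e^{H}$. Here $\E$ averages over everything except $x$, and $\E_x$ averages over $x$. Gaussian integration by parts gives
\[
\partial_s\E\Theta\le\tfrac12K\beta^2N\sum_d\E\dist\{Q_d(i^1,i^2),\mathcal P\}.
\]
We will show that, for each $s$ and $d$,
\begin{equation}\label{eq:claim}
\E_x\E\dist\{Q_d(i^1,i^2),\mathcal P\}\to0 .
\end{equation}
By Jensen's inequality, the fields $\zeta_k$ change $\E\Theta$ by $O(N^{3/4})$. Integrating in $s$, we then obtain $\beta\sqrt N\,\E\max X\le\beta\sqrt N\,\E\max X'+KN+o(N)$. The lemma follows because $\beta$ is arbitrary.

To prove \eqref{eq:claim}, fix $k$ and regard $\Theta$ as a convex function of $x_k\in[0,3]$. Its first derivative is $a_k$ times the conditional mean of $\zeta_k(i^1)$ given the fields. Its second derivative is $a_k^2$ times the conditional variance. Integration by parts gives $0\le\E\Theta'\le6a_k^2$, so the expected conditional variance has integral at most $6$ over $[1,2]$. The Gaussian Poincar\'e inequality gives $\E|\Theta-\E\Theta|\le K\sqrt N$. Bounding $\Theta'$ by difference quotients with step $y\in(0,1)$, we find
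\[
\int_1^2\E|\Theta'-\E\Theta'|\,dx_k
\le\int_1^2\{\E\Theta'(x_k+y)-\E\Theta'(x_k-y)\}\,dx_k+\frac{K\sqrt N}y
\le12a_k^2y+\frac{K\sqrt N}y .
\]
With $y=N^{1/4}/a_k$, these bounds show that
\[
\delta_k(x):=a_k^{-1}\E|\zeta_k(i^1)-\E\zeta_k(i^1)|\quad\text{satisfies}\quad\E_x\delta_k(x)\to0 .
\]

Suppose \eqref{eq:claim} fails. Along a subsequence we can then choose $x=x(N)$ so that $\delta_k(x)\to0$ for every $k$, while the expected distance stays bounded away from zero. Along a further subsequence, the array $Q_d(i^l,i^{l'})$ converges in law to an exchangeable array $(Q^{ll'})$. Let $\Xi$ be a continuous function of the overlaps among $i^1,\dots,i^n$. The covariance of $\Xi$ and $\zeta_k(i^1)$ is $o(a_k)$. Integrating it by parts and passing to the limit gives
\begin{equation}\label{eq:GG}
n\,\E\,\Xi\psi(Q^{1,n+1})=\E\,\Xi\;\E\psi(Q^{12})+\sum_{l=2}^n\E\,\Xi\psi(Q^{1l})
\end{equation}
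for each $\psi=c_k$ of mode $d$. By linearity and approximation, \eqref{eq:GG} holds for all continuous $\psi$ that are invariant under transposition.

Choose $\eta>0$ so that the closed set $O=\{Q:\dist(Q,\mathcal P)\ge\eta\}$ has $\pi:=\P(Q^{12}\in O)>0$. This set is invariant under transposition. Let $\pi_n=\P(Q^{1l}\in O\text{ for }2\le l\le n)$. Approximating indicators by continuous functions in \eqref{eq:GG}, we get $n\pi_{n+1}=(n-1+\pi)\pi_n$. Hence
\[
n\pi_{n+1}=\pi\prod_{j=1}^{n-1}(1+\pi/j)\to\infty .
\]
By exchangeability, $n\pi_n$ is the expected number of $l\le n$ such that $Q^{ll'}\in O$ for every other $l'\le n$. Any two such indices have their overlap in $O$. So there are arbitrarily large positive semidefinite block matrices with diagonal blocks $I$ and all other blocks in $O$. By compactness there is an infinite one. Write its blocks as $E_l^*E_{l'}$, where the $E_l$ are isometries from $\R^R$ into a Hilbert space. Along a subsequence, $E_l$ converges weakly to a contraction $E$. Then $\lim_l\lim_{l'}E_l^*E_{l'}=E^*E$ lies in both $\mathcal P$ and $O$, a contradiction.
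\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Write $L$ and $\Lambda$ for their values at $Y=N^{-1/2}Z$. Fix a core $C$ and a set $\mathcal U$ of $e^{O(N)}$ frames. We claim that, for $y>\kappa>0$ and all large $N$,
\begin{equation}\label{eq:fixedcore}
\P\Big\{\max_{U\in\mathcal U}L(U\cdot C)\ge y\Big\}<e^{-N\kappa}.
\end{equation}
Suppose this fails along a subsequence. Put $c=\sqrt{D-1}\,\|C\|$ and $\Gamma_d=C_{(d)}C_{(d)}^\tp$. For $\delta>0$ let $n=\lceil\exp\{N(\kappa+c^2/2+\delta)\}\rceil$. For $U\in\mathcal U$ and $j\le n$ define
\[
X_{U,j}=\ip{Z_j}{U\cdot C}+cz_j,\qquad X'_{U,j}=\sum_d\ip{Z_{j,d}}{U_d\Gamma_d^{1/2}},
\]
where the tensors $Z_j$, scalars $z_j$ and matrices $Z_{j,d}$ are independent and standard Gaussian. Both processes have variance $D\|C\|^2$, and both have zero covariance for different $j$. For equal $j$ and overlaps $Q$, their covariances are, respectively,
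\[
\xi_C(Q)+(D-1)\|C\|^2\qquad\text{and}\qquad\sum_d\tr(\Gamma_dQ_d).
\]
If every $Q_d$ is in $\mathcal P$, the first is at least the second. To see this, diagonalize each $Q_d$ and use $\prod_dq_d+D-1\ge\sum_dq_d$ for $q_d\in[0,1]$. Both covariances are Lipschitz in $Q$ on bounded sets, so Lemma \ref{lem:slepian} applies.

For each $j$, with probability at least $\exp\{-N(\kappa+c^2/2)-o(N)\}$, the event in \eqref{eq:fixedcore} holds for $Z_j$ and $z_j\ge c\sqrt N$. Thus some $j$ has both properties with probability tending to one. Since $\max X$ has bounded variance,
\[
N^{-1/2}\E\max X\ge y+\tfrac12\|C\|^2+g(C)+c^2-o(1).
\]
On the other hand, diagonalizing $\Gamma_d$ gives $\max_UX'_{U,1}\le\sum_{d,k}\sigma_{d,k}(C)\|z_{d,k}\|$ with independent standard Gaussian vectors $z_{d,k}\in\R^{p_d}$. For $\sigma>0$ take $q$ as in \eqref{eq:param} with $\alpha=\alpha_d$. The inequality $\sqrt N\sigma\|z\|\le N\sigma^2/(2q)+q\|z\|^2/2$ yields
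\[
N^{-1}\log\E e^{\sqrt N\sigma\|z_{d,k}\|}\le\frac{\sigma^2}{2q}-\frac{\alpha_d}2\log(1-q)+o(1)
=\frac{\sigma^2}2+\omega_{\alpha_d}(\sigma)+o(1).
\]
By Jensen's inequality,
\[
N^{-1/2}\E\max X'\le N^{-1}\log\big(n\,\E e^{\sqrt N\max_UX'_{U,1}}\big)
\le\kappa+\tfrac12c^2+\delta+\tfrac D2\|C\|^2+g(C)+o(1).
\]
Lemma \ref{lem:slepian} now gives $y\le\kappa+\delta$, which is false for small $\delta$. This proves \eqref{eq:fixedcore}.

Next fix $x>2\delta>0$. By \eqref{eq:W} there is $B$ with $\P(W_R>B)\le e^{-Nx}$. On the event $W_R\le B$, every maximizer of $L$ has norm at most $2B$. On the same event, $L(U\cdot C)$ is Lipschitz in $(U,C)$ for $\|C\|\le2B$, with a constant independent of $N$. Hence $\Lambda$ is within $\delta$ of the maximum over a fixed finite set of cores and a net of $e^{O(N)}$ frames. Applying \eqref{eq:fixedcore} with $y=x-\delta$ and $\kappa=x-2\delta$, and letting $\delta\to0$, we obtain
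\begin{equation}\label{eq:tail}
\limsup_N N^{-1}\log\P(\Lambda\ge x)\le-x .
\end{equation}
Finally, $\Lambda\le W_R^2/2$. For $\theta'\in(\theta,1)$, \eqref{eq:W} therefore gives $\P(\Lambda\ge x)\le e^{-\theta'Nx}$ for all $x$ above a constant $x_0$. The theorem follows from this bound and from \eqref{eq:tail} on an arbitrarily fine finite grid in $[0,x_0]$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:oracle}}\label{pf:bayes}

We use joint convexity in the signal-to-noise ratios, an idea of \citet{CMX22}. The use of weak side information to concentrate overlap matrices follows \citet{Bar21}.

Let $G_d\in\R^{p_d\times r}$ have independent $\mathcal N(0,1/p_d)$ entries, and let $V_d=G_d(G_d^\tp G_d)^{-1/2}$. Then $V$ is uniformly distributed, and $\|G_d-V_d\|\to0$ in every $L^k$. Put $A=V\cdot S$. For $t\ge0$ and a tuple $h$ of positive semidefinite $r\times r$ matrices, consider the observations
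\begin{equation}\label{eq:obs}
Y_t=\sqrt t\,A+N^{-1/2}Z,\qquad G_dh_d^{1/2}+N^{-1/2}Z_d\quad(d=1,\dots,D),
\end{equation}
with independent standard Gaussian noise. Let $N\Phi_N(t,h)$ be their log-likelihood ratio against pure noise, and let $F_N=\E\Phi_N$. Let $m_d$ and $\bar A$ be the posterior means of $G_d$ and $A$, and let $\Sigma$ be the posterior covariance matrix of the vectorized tuple $G$. Let $G^1,G^2$ be independent draws from the posterior. Given the observations, $G$ itself is such a draw. In particular, $\|m_d\|$ and $\|G^1_d\|$ have bounded moments of all orders.

We use the following fact about Gaussian channels \citep{RPD18}. Let $X$ be a random vector with finite fourth moment, and let $\Sigma_X$ be its posterior covariance given $H^{1/2}X$ plus standard Gaussian noise. The mutual information is concave in $H\succeq0$. Its gradient is $\frac12\E\Sigma_X$, and its second derivative in a direction $\Delta$ is $-\frac12\E\tr(\Sigma_X\Delta\Sigma_X\Delta)$. The expected log-likelihood ratio is $\frac12\E X^\tp HX$ minus the mutual information. Taking $X=(A,G)$, we see that $F_N$ is jointly convex and
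\begin{equation}\label{eq:deriv}
\partial_tF_N=\tfrac12\E\|\bar A\|^2,\qquad
\nabla_{h_d}F_N=\tfrac12\E\, m_d^\tp m_d,\qquad
\partial_u^2F_N(t,uI)=\tfrac N2\E\tr\Sigma^2 .
\end{equation}
Here $h=uI$ means that $h_d=uI$ for all $d$.

\begin{lemma}\label{lem:bayes}
Fix $t>0$. Then $F_N(t,0)\to f(t)$. Moreover, there are $u_N\to0$ with the following property for $h=u_NI$. Every subsequence has a further subsequence along which $m_d^\tp m_d$, $m_d^\tp G_d^1$ and $(G_d^1)^\tp G_d^2$ converge to $Q_d$ in every $L^k$, where $Q$ is a deterministic maximizer of $\Psi_t$.
\end{lemma}

\begin{proof}
Firstly, we prove the lower bound. At $t=0$ the model is linear and Gaussian, so
\[
F_N(0,h)\to F^0(h):=\frac12\sum_d\{\tr h_d-\alpha_d\log\det(I+h_d/\alpha_d)\}.
\]
For $Q$ as in \eqref{eq:f}, put $h_d(Q)=\alpha_dQ_d(I-Q_d)^{-1}$. Then
\begin{equation}\label{eq:legendre}
F^0\{h(Q)\}-\tfrac12\sum_d\tr\{h_d(Q)Q_d\}=\Psi_0(Q).
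\end{equation}
At the point $(0,h(Q))$, the law of large numbers gives $(G_d^1)^\tp G_d^2\to Q_d$. By \eqref{eq:deriv}, the gradient of $F_N$ there tends to $\frac12(\xi_S(Q),Q)$. A convex function lies above its tangent planes, so $\liminf F_N(t,0)\ge\Psi_t(Q)$. Hence
\begin{equation}\label{eq:lower}
\liminf_N F_N(t,0)\ge f(t).
\end{equation}

Secondly, we choose $u_N$. The function $\phi(u)=F_N(t,uI)$ is convex, with $0\le\phi'\le Dr/2$. Put $\gamma=N^{-1/4}$. Averaging over $u\in[0,N^{-1/8}]$, we find $u_N$ in this interval with
\begin{equation}\label{eq:uN}
\phi'(u_N+\gamma)-\phi'(u_N)+N^{-1}\phi''(u_N)\to0 .
\end{equation}
From now on take $h=u_NI$. Then $\E\tr\Sigma^2\to0$. Given the observations, each entry of $(G_d^1-m_d)^\tp(G_d^2-m_d)$ has second moment at most $\tr\Sigma^2$. Each entry of $m_d^\tp(G_d^1-m_d)$ has second moment at most $\|m_d\|^2(\tr\Sigma^2)^{1/2}$. So the three matrices in the statement differ by $o(1)$ in probability.

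Thirdly, we show that $m_d^\tp m_d$ concentrates. For bounded $t$ and $h$, the squared gradient of $\Phi_N$ in the standard Gaussian variables $(Z,Z_d,\sqrt{p_d}\,G_d)$ is at most
\[
\frac KN\sum_d\big[1+\|m_d\|^2+\tr\{(G_d^\tp G_d)^{-1}\}\big].
\]
Here we used that the map $G_d\mapsto V_d$ is smooth outside an algebraic set of codimension at least two, with derivative bounded by $K/\sigma_{\min}(G_d)$. The last trace has mean $rp_d/(p_d-r-1)$. The Poincar\'e inequality thus gives $\operatorname{Var}\Phi_N\le K/N$.

Fix $d$ and a unit vector $v\in\R^r$. Add to \eqref{eq:obs} the observation of $y_s=sG_dv+N^{-1/2}w_s$ for $0\le s\le\gamma$, where $w$ is an independent Brownian motion. This is equivalent to adding $\gamma vv^\tp$ to $h_d$. Let $\mu_s$ be the posterior mean of $G_dv$ at time $s$. By It\^o's formula \citep{Kai69}, the normalized log-likelihood ratio increases by
\[
\frac12\int_0^\gamma\|\mu_s\|^2ds+N^{-1/2}\int_0^\gamma\ip{\mu_s}{d\nu_s},
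\]
where $\nu$ is the innovation Brownian motion. The second term has variance at most $1/N$. It follows that $\gamma^{-1}\int_0^\gamma\|\mu_s\|^2ds$ has variance at most $K/(N\gamma^2)\to0$.

The experiment at $(t,(u_N+\gamma)I)$ can be realized as a refinement of the present one. Let $m_d^+$ be its posterior mean. Then $\mu_s-\mu_0$ is a conditional expectation of $(m_d^+-m_d)v$, so
\[
\E\|\mu_s-\mu_0\|^2\le\E\|m_d^+-m_d\|^2\le2\{\phi'(u_N+\gamma)-\phi'(u_N)\}\to0
\]
uniformly in $s$. Hence $\|\mu_0\|^2=\|m_dv\|^2$ differs from its mean by $o(1)$ in $L^1$. By polarization, the same is true of $m_d^\tp m_d$. Along a subsequence its mean converges to a symmetric $Q_d$ with $0\preceq Q_d\preceq I$. All three matrices then converge to $Q_d$ in probability, and in every $L^k$ by the moment bounds.

Finally, by \eqref{eq:deriv} the gradient of $F_N$ at $(t,u_NI)$ tends to $\frac12(\xi_S(Q),Q)$. Evaluate the tangent plane at $(0,h(\theta Q))$ with $\theta\in(0,1)$. Using \eqref{eq:legendre} and $Q_d\succeq\theta Q_d$, we obtain
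\[
F_N(t,0)\le F_N(t,u_NI)\le\tfrac t2\xi_S(Q)+\Psi_0(\theta Q)+o(1).
\]
Let $\theta\uparrow1$. Since $F_N\ge0$, no $Q_d$ has eigenvalue one, and $\limsup F_N(t,0)\le\Psi_t(Q)$ along the subsequence. By \eqref{eq:lower}, $Q$ is a maximizer and $F_N(t,0)\to f(t)$ along it. Since the initial subsequence was arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:oracle}]
By \eqref{eq:deriv}, the oracle risk is $\|S\|^2-2\partial_tF_N(1,0)$. The convex functions $F_N(\cdot,0)$ converge to $f$, so every limit point of $\partial_tF_N(1,0)$ lies in $[f'_-(1),f'_+(1)]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:value}}\label{pf:value}

We first exhibit a tensor at which the penalized likelihood is large. It depends on $S$ and on the side information, and serves only as a point of comparison.

\begin{lemma}\label{lem:witness}
In the setting of Lemma \ref{lem:bayes}, let $T^*=\sqrt t\,(m_1,\dots,m_D)\cdot S\in\mathcal O$. Along a subsequence with limit $Q$,
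\[
\liminf\E L_{Y_t}(T^*)\ge f(t),\qquad
\E\|T^*-A\|^2\to\|S\|^2-(2\sqrt t-t)\xi_S(Q).
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:bayes}, $\E\|T^*\|^2\to t\xi_S(Q)$ and $\E\ip A{T^*}\to\sqrt t\,\xi_S(Q)$. This proves the second assertion.

Let $\Gamma_d=S_{(d)}(\bigotimes_{e\ne d}Q_e)S_{(d)}^\tp\succeq0$, so that $\xi_S(Q)=\tr(\Gamma_dQ_d)$. For symmetric $\Delta$ and small $\eta$ of either sign, $Q_d^{1/2}(I+\eta\Delta)Q_d^{1/2}$ is admissible in \eqref{eq:f}. Since $Q$ is a maximizer, differentiation in $\eta$ gives
\begin{equation}\label{eq:fixed}
t\,Q_d^{1/2}\Gamma_dQ_d^{1/2}=\alpha_dQ_d^2(I-Q_d)^{-1}.
\end{equation}
The $r$ leading squared singular values of $T^*_{(d)}$ converge to the eigenvalues of the left side. By \eqref{eq:param},
\begin{equation}\label{eq:pen}
\E g(T^*)\to\frac12\sum_d\alpha_d\{\tr Q_d-\log\det(I-Q_d)\}.
\end{equation}

The derivative of $m_d$ in an entry of $Z$ is $\sqrt{Nt}$ times the posterior covariance of $G_d$ with the same entry of $A$. Let $A^1$ be the signal built from $G^1$. Gaussian integration by parts gives
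\[
N^{-1/2}\E\ip Z{T^*}=t\sum_d\E\big\langle(m_1,\dots,G_d^1-m_d,\dots,m_D)\cdot S,\ A^1\big\rangle
\to t\sum_d\tr\{\Gamma_d(I-Q_d)\},
\]
where we used Lemma \ref{lem:bayes} and $(G_d^1)^\tp G_d^1\to I$. Let $\Pi_d$ be the projection onto the range of $Q_d$, and let $Q_d^+$ be the pseudoinverse. By \eqref{eq:fixed},
\[
t\tr\{\Gamma_d(I-Q_d)\}\ge t\tr\{\Gamma_d(\Pi_d-Q_d)\}
=\tr\{tQ_d^{1/2}\Gamma_dQ_d^{1/2}\,Q_d^+(I-Q_d)\}=\alpha_d\tr Q_d .
\]
Combining these limits with \eqref{eq:pen}, we get
\[
\liminf\E L_{Y_t}(T^*)\ge\frac t2\xi_S(Q)+\sum_d\alpha_d\tr Q_d-\frac12\sum_d\alpha_d\{\tr Q_d-\log\det(I-Q_d)\}.
\]
The right side is $\Psi_t(Q)=f(t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:value}]
By rotation invariance, the law of $\Lambda(Y_t)$ does not depend on $V$, so we may take $V$ uniform. Lemma \ref{lem:witness} gives $\liminf\E\Lambda(Y_t)\ge f(t)$. The Kullback--Leibler divergence of $Y_t$ from pure noise is $NF_N(t,0)$. For $\theta\in(0,1)$, the Donsker--Varadhan inequality gives
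\[
\theta\,\E\Lambda(Y_t)\le F_N(t,0)+N^{-1}\log\E\exp\{\theta N\Lambda(N^{-1/2}Z)\}.
\]
The right side tends to $f(t)$ by Lemma \ref{lem:bayes} and Theorem \ref{thm:null}. Now let $\theta\uparrow1$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:thr}}\label{pf:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $t=(1-\varepsilon)^2$, so that $Y=Y_t+\varepsilon A$. Up to a term that does not depend on $T$,
\[
-J_\varepsilon(T)=L_{Y_t}(T)-\frac\varepsilon2\|T-A\|^2 .
\]
This function is continuous in $T$. By Assumption \ref{as:T} and the definition of $\hat A_\varepsilon$,
\[
\frac\varepsilon2\|\hat A_\varepsilon-A\|^2\le\Lambda(Y_t)-\sup_{T\in\mathcal O}\Big\{L_{Y_t}(T)-\frac\varepsilon2\|T-A\|^2\Big\}+\eta_N .
\]
The law of the right side does not depend on $V$. We may therefore compute its mean with $V$ uniform, and bound the supremum from below by its value at $T^*$. This yields
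\[
\sup_V\E\|\hat A_\varepsilon-A\|^2\le\E\|T^*-A\|^2+\frac2\varepsilon\{\E\Lambda(Y_t)-\E L_{Y_t}(T^*)+\eta_N\}.
\]
Take a subsequence along which the left side tends to its limit superior, and refine it as in Lemma \ref{lem:bayes}. By Theorem \ref{thm:value} and Lemma \ref{lem:witness}, that limit is at most $\|S\|^2-(1-\varepsilon^2)\xi_S(Q)$. Now \eqref{eq:subgrad} gives \eqref{eq:main}. The last assertion follows from the left continuity of $f'_-$ and Proposition \ref{prop:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
We have $f(t)>0$ if $t>t_c(S)$, and $f(t)=0$ otherwise. If $t_c(S)>1$, then $f'_+(1)=0$, and Proposition \ref{prop:oracle} applies. If $t=(1-\varepsilon)^2>t_c(S)$, then $f'_-(t)\ge f(t)/t>0$, and \eqref{eq:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mle}}\label{pf:mle}

\begin{proof}
We show that optimality would force a frame with at most $6N$ parameters to nearly satisfy about $7N$ independent Gaussian equations.

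Firstly, we choose $\lambda_0$. The inequality $\|Y-P'\cdot Y\|\le\|Y-A\|$ implies $\|P'\cdot Y-A\|\le2W_4$. Hence $\rho(S)\le K_0-1$ for an absolute constant $K_0$. Let $T$ have unfoldings of rank two. Let $B_d$ be the matrix that multiplies the $k$-th left singular vector of $T_{(d)}$ by $\omega_1'(\sigma_{d,k})/\sigma_{d,k}$ for $k=1,2$, and vanishes on their orthogonal complement. Write $B_dT$ for its action in mode $d$, and put
\[
H(T)=\frac1\lambda\begin{pmatrix}T_{(1)}\\ \lambda^2(B_2T+B_3T)_{(1)}\end{pmatrix}.
\]
In the orthonormal basis $e_1,e_2$ parallel to $a+b,\,a-b$, each unfolding of $S/\lambda$ has the rows
\[
u\,e_1\otimes e_1+v\,e_2\otimes e_2\qquad\text{and}\qquad v(e_1\otimes e_2+e_2\otimes e_1),
\]
where $u,v>0$ and $u/v=(1+\ip ab)/(1-\ip ab)>1$. Its squared singular values are $u^2+v^2$ and $2v^2$. Since $\sigma\omega_1'(\sigma)\to1$ as $\sigma\to\infty$, the first row of the lower block of $H(S)$ tends, as $\lambda\to\infty$, to
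\[
\frac{2u}{u^2+v^2}\,e_1\otimes e_1+\frac1v\,e_2\otimes e_2 .
\]
Because $u\ne v$, this vector is not in the span of the two rows above. By continuity, there are $\lambda_0,c_0>0$ such that, for $\lambda\ge\lambda_0$, every $T\in\M_2$ with $\|T-A\|^2\le2K_0$ satisfies
\begin{equation}\label{eq:nondeg}
\min_d\sigma_{d,2}(T)\ge c_0,\qquad\sigma_3\{H(T)\}\ge c_0 .
\end{equation}
Here $\sigma_3$ is the third singular value. The constants do not depend on $N$, since $T$ and $A$ lie in a common $4\times4\times4$ tensor space. Fix such a $\lambda$ with $S$ regular.

Secondly, suppose that the risk of $\tilde A$ tends to $\rho(S)$ along a subsequence. Let $T=\hat A_\varepsilon$ be an exact minimizer over $\M_2$. The excess of an estimator's risk over the oracle risk is its mean squared distance from the posterior mean. Fix $\delta>0$. By Proposition \ref{prop:oracle}, Theorem \ref{thm:main}, Markov's inequality and \eqref{eq:W}, we can choose $\varepsilon$ so that, for large $N$ in the subsequence, the event
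\begin{equation}\label{eq:event}
\|T-A\|^2\le2K_0,\qquad\|T-\tilde A\|\le\delta,\qquad\|Y\|_\op\le K
\end{equation}
has probability at least $1/4$. From here on, $K$ may depend on $S$ but not on $\delta$, $\varepsilon$ or $N$.

Work on the event \eqref{eq:event}. Write $T=U\cdot C$ and $P_d=U_dU_d^\tp$. Varying the core of $T$, and rotating one mode at a time, gives the first-order conditions
\begin{equation}\label{eq:foc}
P\cdot Y=(1+\varepsilon)T+\sum_dB_dT,\qquad(I-P_d)Y_{(d)}T_{(d)}^\tp=0 .
\end{equation}
In the same way, $(I-P_1')Y_{(1)}(P'\cdot Y)_{(1)}^\tp=0$. Since $\|(I-P_d')T_{(d)}\|\le\delta$ and both projections have rank two, \eqref{eq:nondeg} implies $\|P_d-P_d'\|\le K\delta$. For any matrices $M,M'$ we have
\begin{equation}\label{eq:lip}
\|Y_{(d)}(M\otimes M')\|\le\|Y\|_\op\|M\|\|M'\| .
\end{equation}
Consequently $\|(I-P_1)Y_{(1)}(P\cdot Y)_{(1)}^\tp\|\le K\delta$. Substitute the first equation of \eqref{eq:foc}. By the second, the terms $(1+\varepsilon)T$ and $B_1T$ contribute zero, and so
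\[
\|(I-P_1)Y_{(1)}H(T)^\tp\|\le K\delta .
\]
The rows of $H(T)$ lie in the range of $U_2\otimes U_3$. By \eqref{eq:nondeg} and \eqref{eq:foc}, there are therefore matrices $E_1\in\R^{4\times3}$ and $E_2,E_3\in\R^{4\times2}$ with orthonormal columns such that
\begin{equation}\label{eq:small}
\Big\|(I-U_dU_d^\tp)\,Y_{(d)}\Big(\bigotimes_{e\ne d}U_e\Big)E_d\Big\|\le K\delta,\qquad d=1,2,3 .
\end{equation}

Finally, take a $\delta$-net of at most $(K/\delta)^{6N+28}$ pairs $(U,E)$. By \eqref{eq:lip}, some point of the net satisfies \eqref{eq:small} with a larger $K$. For fixed $(U,E)$ and $A$, the three matrices in \eqref{eq:small} represent the projections of $Y$ onto mutually orthogonal subspaces of total dimension $7(N-2)$. Together they form a Gaussian vector with covariance $I/N$. Bounding its density by the maximum shows that \eqref{eq:small} has probability at most $(K\delta)^{7(N-2)}$. Thus \eqref{eq:event} has probability at most
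\[
(K/\delta)^{6N+28}(K\delta)^{7(N-2)},
\]
which tends to zero when $\delta$ is small enough. This contradicts the lower bound $1/4$.
\end{proof}

\end{document}
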